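# CONVEX ENVELOPES OF ARBITRARY MULTILINEAR FUNCTIONS USING EXPONENTIALLY FEWER THAN $2^n$ INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the convex envelope of every multilinear function of $n$ variables over the unit hypercube has an exact linear programming representation with at most $C2^{(1-\kappa)n}$ inequalities, where $C$ and $\kappa>0$ are absolute constants. The general representation of Sherali (1997) uses $2^n$ inequalities. The degree and the number of terms are unrestricted, and the coefficients may be arbitrary real numbers. The same bound holds when the function is restricted to any set of binary points, and it holds for the polyhedron of affine underestimators. We also obtain an exponential saving over generalized upper bounding (GUB) sets. The results assert existence only, and our value of $\kappa$ is very small.

## 1. Introduction

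Convex envelopes of multilinear functions are a basic source of relaxations in discrete and continuous nonconvex programming. Over a box, these envelopes are polyhedral and are determined by the values at the vertices (Rikun, 1997, and Sherali, 1997). Explicit or small descriptions are known in the presence of supermodularity (Tawarmalani, Richard and Xiong, 2013), symmetry (Sherali, 1997, Kim, Tawarmalani and Richard, 2021, and Xu, Adams and Gupte, 2021), or a special pattern of terms (Gupte et al., 2020, and Del Pia and Khajavirad, 2022). Without such structure, the available formulations have size of order $2^n$ (Sherali, 1997, and Ballerstein and Michaels, 2014).

In this paper, we consider an arbitrary multilinear function

$$\phi(x)=\sum_{t\in T}\alpha_t\prod_{j\in J_t}x_j,\qquad \alpha_t\in\mathbb R,$$

and a nonempty set $V\subseteq\{0,1\}^n$. Up to a constant, every real function on $V$ has this form. Put

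$$P(V,\phi)=\operatorname{conv}\{(x,z):x\in V,\ z\ge\phi(x)\},\tag{1}$$

$$\Pi(V,\phi)=\{(\pi,\pi_0):\pi\cdot v-\pi_0\le\phi(v)\ \ \forall v\in V\}.\tag{2}$$

For $V=\{0,1\}^n$, the set (1) is the epigraph of the convex envelope of $\phi$ over $[0,1]^n$. Sherali (1997, Theorem 2 and Corollary 1) characterizes (1) through the vertices of (2). He does so by projecting the Reformulation-Linearization Technique (RLT) representation

$$x=\sum_{v\in V}y_vv,\qquad \sum_{v\in V}y_v=1,\qquad z\ge\sum_{v\in V}\phi(v)y_v,\tag{3}$$

in which $y_v\ge0$ for every $v\in V$. Both descriptions spend one inequality on each point of $V$. We prove that the constraints $y\ge0$ can always be replaced by $O(2^{(1-\kappa)n})$ nonnegative aggregations of them without changing the projection, and that (2) has a formulation of the same size.

The closest earlier work concerns the case $\phi=0$. Hrubeš and Talebanfard (2021) observe that every 0-1 polytope has a formulation of size $O(2^n/n)$ and ask whether the exponent can be lowered, while Rothvoß (2013) shows that size $2^{n/2-o(n)}$ is sometimes necessary. Our theorem includes a lower exponent for that case, but its subject is the envelope of a general function, to which bounds for 0-1 polytopes do not transfer directly. Splitting $V$ by the value of $\phi$ can produce $2^n$ pieces, and encoding these values in binary can double the dimension. Moreover, the values may have $2^n$ different orders of magnitude. Our bound is uniform in all of these respects.

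We use the connection between formulations and nonnegative factorizations due to Yannakakis (1991). The idea of sharing one generator among distant vertices, and charging the excess to vertices with large slack, comes from the work of Shitov (2014) on polygons and of Kwan, Sauermann and Zhao (2022) on random polytopes of fixed dimension. Other borrowed ideas are credited where they occur.

The paper is arranged as follows. Section 2 states the main theorem and gives two elementary tools. Section 3 studies slack functions that are small at many vertices. Section 4 treats slack functions whose scale is known, and Section 5 removes this restriction. Section 6 deals with boxes and GUB sets, and Section 7 concludes.

## 2. Preliminary results and the general characterization

**Definition 1.** A *slack function* of $\phi$ is a function $s=\phi+u$ that is nonnegative on $V$, where $u$ is affine on $\mathbb R^n$. A family $\mathcal G$ of nonnegative functions *generates* $s$ if $s$ is a nonnegative linear combination of members of $\mathcal G$.

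Functions defined on a subset are extended by zero when necessary, and $1_A$ denotes the indicator of $A$.

**Theorem 1.** *There are absolute constants $C$ and $\kappa>0$ with the following property. For every nonempty $V\subseteq\{0,1\}^n$ and every $\phi:V\to\mathbb R$, some family $\mathcal G$ of at most $C2^{(1-\kappa)n}$ nonnegative functions on $V$ generates all slack functions of $\phi$. Consequently,*

$$P(V,\phi)=\Big\{(x,z):\ \text{some } y\in\mathbb R^V\text{ satisfies (3) and }\sum_{v\in V}g(v)y_v\ge0\ \ \forall g\in\mathcal G\Big\},\tag{4}$$

$$\Pi(V,\phi)=\Big\{(\pi,\pi_0):\ \text{for some }\lambda\ge0,\ \ \phi(v)-\pi\cdot v+\pi_0=\sum_{g\in\mathcal G}\lambda_gg(v)\ \ \forall v\in V\Big\}.\tag{5}$$

The vector $y$ enters (4) only through $|\mathcal G|+n+2$ linear forms, and (5) has at most $|\mathcal G|+n+1$ independent equations. Hence both systems can be written with $O(|\mathcal G|+n)$ variables and constraints.

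Call a family *admissible* if it has at most $2^{n(n+1)}$ members. Sections 3–5 establish the following finite version.

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $n$ and all $V$ and $\phi$, every admissible family of slack functions is generated by at most $2^{(1-\kappa)n}$ nonnegative functions.*

*Proof of Theorem 1 from Theorem 2.* The slack functions form a pointed polyhedron in $\mathbb R^V_+$ of dimension at most $n+1$. Its vertices and extreme rays are determined by at most $n+1$ of their zeros, so each of these two families is admissible. The extreme rays are slack functions of the zero function. Two applications of Theorem 2 give $\mathcal G$, and point indicators cover small $n$.

Equation (5) is now immediate. In (4), every point of $P(V,\phi)$ is feasible with some $y\ge0$. Conversely, a feasible $y$ satisfies $\sum_v s(v)y_v\ge0$ for every slack function $s$. Thus $z\ge\pi\cdot x-\pi_0$ for all $(\pi,\pi_0)\in\Pi(V,\phi)$. The set $P(V,\phi)$ is the epigraph of a closed proper convex function, which is the supremum of its affine minorants, so $(x,z)\in P(V,\phi)$. □

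We fix a sufficiently large integer $h$, and then take $n$ sufficiently large in terms of $h$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are independent of both. Set

$$\varepsilon=2^{-h},\quad D_1=4\lceil\varepsilon^8n\rceil,\quad D_2=h^3D_1,\quad k=\lceil\varepsilon^5n\rceil,\quad m=\lceil\varepsilon^4n\rceil,\quad L=\varepsilon^{-24}.\tag{6}$$

The first tool is the usual Auerbach basis argument.

**Lemma 1.** *Let $\mathcal F$ be a linear space of dimension at most $r$ of functions on a finite set, and let $w$ be a positive function on that set. Then at most $2r+1$ nonnegative functions generate $aw+f$ for all $a\ge0$ and $f\in\mathcal F$ with $|f|\le aw/r$.*

*Proof.* Take a basis of $\{f/w:f\in\mathcal F\}$, and choose points $x_i$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, there are $f_i\in\mathcal F$ with $|f_i|\le w$ such that every $f\in\mathcal F$ equals $\sum_i c_if_i$, where $c_i=f(x_i)/w(x_i)$. If $|f|\le aw/r$, then $\sum_i|c_i|\le a$. Hence $w$ and the functions $w\pm f_i$ suffice. □

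The second tool is two-level perfect hashing, in the manner of Fredman, Komlós and Szemerédi (1984).

**Lemma 2.** *Let $\mathcal N$ be an admissible family of subsets of a finite set $U$, each of size at most an integer $t\in[1,2^{n+2}]$. There are $O(n^2)$ partitions of $U$, each with $O(n^4t)$ parts, such that for every $N\in\mathcal N$, the set $U$ is a disjoint union of parts, drawn from these partitions, that each contain at most one point of $N$.*

*Proof.* Let $\ell=(n+1)^2+3$, and color $U$ randomly with $t$ colors. A given color contains at least $\ell$ points of a given $N$ with probability at most $1/\ell!\le2^{1-\ell}$. Since $t|\mathcal N|<2^{\ell-1}$, we can fix a coloring for which this never happens.

Now take $\ell$ further random colorings with $\ell^2$ colors. Each is injective on a given set of fewer than $\ell$ points with probability at least $1/2$. Hence they can be fixed so that, for every $N$ and every first color, one of them is injective on the points of $N$ having that color. Refining the first coloring by each of the others gives the partitions. □

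## 3. Slack functions that are small at many vertices

For $W\subseteq\{0,1\}^n$, define the seminorm $\|c\|_W=\max_{x,x'\in W}c\cdot(x-x')$. We write $\nabla u$ for the linear part of an affine function $u$. The next lemma uses reflections within subcubes, a discrete form of the regions of Macbeath (1952).

**Lemma 3.** *Let $D\in\{D_1,D_2\}$. Suppose that each member $s$ of an admissible family of slack functions of $\phi$ satisfies $s\le\tau(s)$ at $2^{n-D}$ or more points of $V$. Then the family splits into $2^{O(hD)}$ subfamilies. Each subfamily has a set $W$ with $|W|\ge2^{n-d}$, where $D\le d=O(hD)$, and a slack function $s_0$, such that all its members satisfy*

$$\|\nabla(s-s_0)\|_W\le O(h)\,\tau(s).$$

*If $\phi=0$, we may take $s_0=0$.*

*Proof.* We proceed in rounds, keeping a set $F$ of unused coordinates. Initially $F=\{1,\dots,n\}$, and we stop when $|F|<32D$.

Choose $x\in\{0,1\}^n$ uniformly, and obtain $\bar x$ by resampling the coordinates in $F$. Let $I$ be the set of coordinates where they differ, and let $Q$ be the subcube that they span. Given $Q$, the point $x$ is uniform in $Q$ and $\bar x$ is its antipode. By the Cauchy–Schwarz inequality, both points lie in $\{v\in V:s(v)\le\tau(s)\}$ with probability at least $2^{-2D}$.

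Call $Q$ *good for $s$* if $|I|\ge|F|/4$ and at least a fraction $2^{-2D-1}$ of its points lie in this set together with their antipodes. The second condition has probability at least $2^{-2D-1}$. The first fails with probability at most $e^{-|F|/8}\le2^{-2D-2}$. Hence some list of $2^{2D+2}n(n+1)\le2^{3D}$ subcubes contains a good one for every $s$. Split the family accordingly, and remove $I$ from $F$ in each part.

Among the $x\in Q$ with $x,\bar x\in V$, let $W_Q$ consist of $\lceil2^{-2D-1}|Q|\rceil$ points with the smallest values of $\phi(x)+\phi(\bar x)$. The difference $s(x)+s(\bar x)-\phi(x)-\phi(\bar x)$ is constant on $Q$. Therefore, whenever $Q$ is good for $s$, we have $s(x)+s(\bar x)\le2\tau(s)$ on $W_Q$, and so

$$0\le s\le2\tau(s)\quad\text{on }W_Q.\tag{7}$$

There are $O(h)$ rounds, and their sets $I$ are disjoint. Let $W$ be the product of the projections of the sets $W_Q$ onto their respective sets $I$, with zeros in the unused coordinates. Then $|W|\ge2^{n-O(hD)}$.

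Let $s_0$ be a member of the final subfamily with smallest $\tau(s_0)$, or let $s_0=0$ if $\phi=0$. By (7), the affine function $s-s_0$ varies by at most $4\tau(s)$ on each $W_Q$. Summing over the rounds completes the proof. □

In the next two lemmas, $W\subseteq\{0,1\}^n$ satisfies $|W|\ge2^{n-d}$, where $\varepsilon^8n\le d\le\varepsilon^6n$. This covers the sets in Lemma 3.

We use the lemma of Sauer (1972) and Shelah (1972): a subset of $\{0,1\}^F$ with more than $\sum_{i\le r}\binom{|F|}{i}$ points projects onto all of $\{0,1\}^I$ for some $I\subseteq F$ with $|I|>r$. Its iteration below is in the spirit of Szarek and Talagrand (1989). See Jain, Sah and Sawhney (2021) for a related bound on the number of subset sums.

**Lemma 4.** *There are a set $S$ of at most $8d$ coordinates and a map $p:\{0,1\}^n\to\mathbb Z^n$ such that each $p(x)$ is supported on $S$, has entries in $[-L,L]$, and satisfies*

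$$|c\cdot(x-p(x))|\le L\|c\|_W\qquad\forall c\in\mathbb R^n.\tag{8}$$

*Proof.* After $i$ rounds we have, for every $x$, an integer remainder that is supported on a common set $F$ and has entries of absolute value at most $2^i$. It differs from $x$ by a sum of at most $2^i-1$ vectors of $W-W$. Initially the remainder is $x$ and $F=\{1,\dots,n\}$.

Suppose that $|F|\ge8d$. Fixing the coordinates outside $F$ suitably, we find $W'\subseteq W$ with

$$|W'|\ge2^{|F|-d}>2^{|F|}e^{-|F|/8}\ge\sum_{l\le|F|/4}\binom{|F|}{l}.$$

Thus $W'$ projects onto $\{0,1\}^I$ for some $I\subseteq F$ with $|I|>|F|/4$. Vectors of $W'-W'$ vanish outside $F$, and their restrictions to $I$ include all of $\{0,\pm1\}^I$. Subtracting $2^i$ of them clears the coordinates in $I$ and leaves entries of absolute value at most $2^{i+1}$. Replace $F$ by $F\setminus I$.

The process stops after $i\le\log_{4/3}(n/d)$ rounds, so $2^i\le(n/d)^3\le L$. Let $S$ be the final set $F$, and let $p(x)$ be the final remainder. □

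Taking the level sets of $p$ as cells, and using that $n$ is large, we obtain the following.

**Corollary 1.** *For each subfamily in Lemma 3, there is a partition of $\{0,1\}^n$ into $2^{O(h^2D)}$ cells such that, for every member $s$, the affine function $s-s_0$ varies by at most $n\tau(s)/2$ on each cell.*

We next need two standard results (Vershynin, 2018, Theorems 5.2.16 and 9.4.2).

- *Talagrand's inequality.* If $f$ is convex and $R$-Lipschitz, and $\xi$ is uniform on $\{\pm1\}^n$, then $\Pr(|f(\xi)-\mathbb Ef(\xi)|\ge t)\le2\exp(-\Omega(t^2/R^2))$.
- *The $M^*$ bound.* Let $T\subseteq\mathbb R^n$ be bounded, and put $w(T)=\mathbb E\sup_{c\in T}c\cdot\gamma$, where $\gamma$ is a standard Gaussian vector. For $1\le r<n$, some subspace $E'$ of codimension $r$ satisfies $\operatorname{diam}(T\cap E')=O(w(T)/\sqrt r)$.

**Lemma 5.** *There is a subspace $E$ of codimension at most $k$ on which $\|c\|_2\le O(\sqrt{h/k})\,\|c\|_W$.*

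*Proof.* Let $R=C_0\sqrt{h/k}$ for a large absolute constant $C_0$. Then $R\sqrt d\le1$, since $h$ is large. Fix $x_0\in W$, put $\xi_0=2x_0-\mathbf 1$, and define

$$T=\{c:\|c\|_W\le1,\ c\cdot\xi_0=0,\ \|c\|_2\le R\},\qquad f(\xi)=\max_{c\in T}c\cdot\xi.$$

We have $f(2x-\mathbf 1)\le2$ for $x\in W$. Talagrand's inequality therefore gives $\mathbb Ef(\xi)\le2+O(R\sqrt d)=O(1)$.

Clip each coordinate of $\gamma$ to $[-\lambda,\lambda]$, where $\lambda^2=2\ln(2n/d)=O(h)$, and call the result $\gamma'$. Then $\mathbb E\|\gamma-\gamma'\|_2^2\le2ne^{-\lambda^2/2}=d$. By symmetry, $\gamma'$ is a conditional expectation of $\lambda\xi$ for a uniform sign vector $\xi$. Jensen's inequality yields

$$w(T)\le\lambda\,\mathbb Ef(\xi)+R\sqrt d=O(\sqrt h),$$

with a constant independent of $C_0$. By the $M^*$ bound, $\operatorname{diam}(T\cap E')<R$ for some $E'$ of codimension $k-1$. Let $E=E'\cap\xi_0^\perp$. If $c\in E$ had $\|c\|_2>R\|c\|_W$, then $T\cap E'$ would contain both $0$ and $Rc/\|c\|_2$, a contradiction. □

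The last lemma of this section is a simple instance of the container method (Balogh, Morris and Samotij, 2015, and Saxton and Thomason, 2015).

**Lemma 6.** *Let $Z\subseteq\mathbb Z^r\cap[-L,L]^r$ be nonempty and carry nonnegative weights $\mu$, and let $G:Z\to\mathbb R$. Let $t,\sigma,\theta>0$ and an integer $j\ge1$ satisfy $(2jL+1)^r\sigma^j<\theta^j$. Then there are at most $j|Z|^j$ subsets of $Z$, each of weight less than $\theta$, with the following property. If $f\ge0$ on $Z$, if $f-G$ is affine, and if $\mu\{f\le jt\}\le\sigma$, then one of these subsets contains $\{f\le t\}$.*

*Proof.* Let $\mathcal T\subseteq Z^j$ be the union of the sets $\{f\le t\}^j$ over all such $f$. Among the tuples of $\mathcal T$ with a given vector sum, take one that maximizes the sum of the values of $G$, and let it arise from $f$. Every tuple of $\mathcal T$ with this vector sum has total $f$-value at most $jt$, and hence lies in $\{f\le jt\}^j$. There are at most $(2jL+1)^r$ vector sums, so the product weight of $\mathcal T$ is less than $\theta^j$.

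Call a tuple of length $i\le j$ *light* if its completions to members of $\mathcal T$ have total product weight less than $\theta^{j-i}$. The empty tuple is light, and no member of $\mathcal T$ is light. For a light tuple $a$ of length less than $j$, the set $\{q:(a,q)\text{ is not light}\}$ has weight less than $\theta$. These are the required subsets. Indeed, given $f$, a longest light tuple with entries in $\{f\le t\}$ has length less than $j$, and its subset contains $\{f\le t\}$. □

## 4. Slack functions having a known scale

Throughout this section, $D\in\{D_1,D_2\}$ is fixed.

**Definition 2.** A *frame* consists of a set $V^\circ\subseteq\{0,1\}^n$, functions $\phi^\circ:V^\circ\to\mathbb R$ and $f^\circ:V^\circ\to[-1,1]$, and a set $B\subseteq\{0,1\}^n$ with $|B|\le2^{n-D}$. A nonnegative function $s$ on $V^\circ$ *fits* the frame if $s=\phi^\circ+u+\lambda f^\circ$, with $u$ affine and $|\lambda|\le\varepsilon$, and if

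$$|\{s\le2\}|\ge2^{n-D_2},\qquad|\{s<1\}|\le2^{n-D}.\tag{9}$$

A *plan* consists of a frame, sets $N\subseteq U\subseteq\{0,1\}^n$ with $B\cap U\subseteq N$, and a partition of $U$ into *classes* that each contain at most one point of $N$.

**Theorem 3.** *Suppose that we are given at most $2^k$ frames, and an admissible family of functions each fitting a designated one of them. Then there are*

- *a list of at most $2^{n-m/2}$ plans, which together use at most $2^{n-D/5}$ distinct classes, and*
- *a family $\mathcal G$ of at most $2^{n-D/5}$ nonnegative functions on $\{0,1\}^n$,*

*with the following property. For every $s$ in the family, there are plans for its frame whose sets $U$ partition $\{0,1\}^n$ and for which, writing $N_s$ for the union of their sets $N$, the family $\mathcal G$ generates*

$$s^*=\begin{cases}s&\text{on }V^\circ\cap N_s,\\ s-\varepsilon&\text{on }V^\circ\setminus N_s,\\ 0&\text{on }N_s\setminus V^\circ,\\ 1&\text{elsewhere.}\end{cases}\tag{10}$$

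*Proof.* **Step 1: an approximate description of $s$.** The function $\tilde s=s-\lambda f^\circ+\varepsilon$ is a slack function of $\phi^\circ$, and it is at most $3$ at $2^{n-D_2}$ or more points. For each frame, apply Lemma 3 with $D_2$ to these functions. Fix a resulting subfamily, with its $W$ and $s_0$, and take $p$, $S$ and $E$ from Lemmas 4 and 5. The map $p$ takes at most

$$P:=(2L+1)^{|S|}=2^{O(h^2D_2)}$$

values. The vector $c=\nabla(\tilde s-s_0)$ satisfies $\|c\|_W\le K$, where $1\le K=O(h)$.

Let $E_0$ be the null space of $\|\cdot\|_W$, and put $\eta=\varepsilon/(2KL)$. The normed quotient $\mathbb R^n/(E+E_0)$ has dimension at most $k$, and its unit ball is the image of $\{\|\cdot\|_W\le1\}$. Choose a subset $\mathcal L$ of the latter set that maps onto an $\eta$-net of the unit ball, with $|\mathcal L|\le(3/\eta)^k=2^{O(hk)}$. Successive approximation writes each point of the unit ball as the image of a series $\sum_{i\ge0}\eta^il_i$ with $l_i\in\mathcal L$. Hence

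$$c=Kl_0+K\sum_{l\in\mathcal L}\lambda_ll+c_0+e,\qquad\lambda_l\ge0,\quad\sum_l\lambda_l\le2\eta,\quad c_0\in E_0,\quad e\in E.$$

Here $\|e\|_W\le3K$, so $\|e\|_2=O(h^{3/2}/\sqrt k)$ by Lemma 5.

By (8), the functions $f_l(x)=l\cdot(x-p(x))/L$ are bounded by $1$ in absolute value, and $c_0\cdot x=c_0\cdot p(x)$. With $\psi(x)=s_0(x)+Kl_0\cdot x$, we therefore have on $V^\circ$

$$s(x)=s^\circ(x)+\delta(x)+e\cdot(x-\tfrac12\mathbf 1),\qquad s^\circ(x)=\psi(x)+\alpha\cdot p(x)+\alpha_0,\tag{11}$$

for some $\alpha$ and $\alpha_0$. The function $\delta$ is a linear combination of $f^\circ$ and the $f_l$ whose coefficients have absolute sum at most $2\varepsilon$.

Fix $\lfloor n/m\rfloor$ disjoint blocks of $m$ coordinates, the same for all $s$. On the block $I$ where $e$ has the smallest Euclidean norm,

$$\sum_{i\in I}|e_i|=O(m/\sqrt n)\,\|e\|_2=O(h^{3/2}\varepsilon^{3/2})\le\varepsilon.\tag{12}$$

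Call $x\in\{0,1\}^n$ *atypical* if $|e\cdot(x-\frac12\mathbf 1)|>\varepsilon$. By Hoeffding's inequality, such points form a fraction at most $2\exp(-\Omega(\varepsilon^7n/h^3))$ of the cube. Since $2^{D_2}P=2^{O(h^5\varepsilon^8n)}$, there are fewer than $2^{n-D_2}/P$ of them. At typical points of $V^\circ$, we have $|s-s^\circ|\le3\varepsilon$.

**Step 2: a small set containing the low values of $s^\circ$.** Fix $l_0$, and hence $\psi$. Put $\nu=\lceil2^{n-D_2}/P\rceil$, $t=50\varepsilon$ and $j=h^6$. Let $Z$ be the set of values $q$ for which $V_q=V^\circ\cap p^{-1}(q)$ has at least $\nu$ points. For $q\in Z$, let $G(q)$ be the $\nu$-th smallest value of $\psi$ on $V_q$, and set

$$Y_q=\{x\in V_q:G(q)\le\psi(x)\le G(q)+t\},\qquad\mu(q)=2^{-n}|Y_q|.$$

Let $J$ consist of all points of the sets $V_q$ with $q\notin Z$, and of the points of $V_q$ with $q\in Z$ and $\psi<G(q)$. Then $|J|\le P(\nu-1)\le2^{n-D_2}$.

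Consider $f(q)=G(q)+\alpha\cdot q+\alpha_0+3\varepsilon$ on $Z$. Some typical $x\in V_q$ has $\psi(x)\le G(q)$, so $f(q)\ge s(x)\ge0$. If $f(q)\le jt$, then every typical $x\in Y_q$ has $s(x)\le(j+1)t<1$. Thus (9) gives $\mu\{f\le jt\}\le2^{1-D}$. Finally, if $x\in V_q\setminus J$ and $s^\circ(x)\le47\varepsilon$, then the nonnegative numbers $f(q)$ and $\psi(x)-G(q)$ have sum at most $t$. In that case $f(q)\le t$ and $x\in Y_q$.

Apply Lemma 6 with $r=|S|$, $\sigma=2^{1-D}$ and $\theta=2^{-D/2}$. Its hypothesis holds because $(2jL+1)^{|S|}=2^{O(h^5D_1)}$. Replace each resulting subset by the union of its sets $Y_q$, and add $J\cup B$. (If $Z$ is empty, just use $J\cup B$.) This gives a list of at most $jP^j\le2^k$ sets $\Gamma$, one of which satisfies

$$B\cup\{s^\circ\le47\varepsilon\}\subseteq\Gamma,\qquad|\Gamma|\le3\cdot2^{n-D/2}.\tag{13}$$

A *packet* consists of all functions that share the frame, the subfamily, $l_0$, $I$ and $\Gamma$. There are $2^{O(hk)}$ packets.

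**Step 3: the plans.** Fix $I$, and consider together all functions that use this block, from all packets. A *fiber* is a subcube whose free coordinates are those in $I$. Put $M=2^{D/4}$. A fiber is *special for $s$* if $|e\cdot(x-\frac12\mathbf 1)|>2\varepsilon$ at its center, or if it contains more than $2^m/M$ points of $\Gamma$.

By (12), all points in a fiber of the first kind are atypical. Together with (13), this shows that at most $4\cdot2^{n-m}/M$ fibers are special. On every other fiber, $|s-s^\circ|\le5\varepsilon$.

Apply Lemma 2 to the set of fibers and the sets of special fibers, and subdivide the parts so that each has at most $M$ fibers. Call the union of the fibers in such a part a *bundle*. There are $O(n^62^{n-m}/M)$ bundles. For every $s$, the cube is partitioned into bundles that each contain at most one special fiber.

For such a bundle $U$, let $N$ be the union of $\Gamma\cap U$ and the special fiber, if there is one. Then

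$$|N|\le2^{m+1},\qquad B\cap U\subseteq N,\qquad\{x\in V^\circ\cap U:s(x)\le42\varepsilon\}\subseteq N.\tag{14}$$

Apply Lemma 2 again within each $U$, to all the sets $N$ that arise there. This supplies a partition into classes for each $N$, using $O(n^62^m)$ classes per bundle. Over all blocks, there are $O(n^{13}2^{n-D/4})$ classes.

A plan is determined by a packet, a bundle, and the choice of a special fiber or of none. The number of these triples is at most $2^{n-m+O(hk)}\le2^{n-m/2}$.

**Step 4: local generators.** Fix such a triple, and put $a=3\varepsilon$. A *cell* is a nonempty intersection of a set $V_q$ with a fiber in $U$. Let $\psi_0$ be $\psi$ minus its minimum on the cell. By (11) and (12), on each cell

$$s=\psi_0+\gamma+\delta',$$

where $\gamma$ is constant. The function $\delta'$ is a combination of $f^\circ$, the $f_l$, and the functions $2x_i-1$ for $i\in I$, with absolute coefficient sum at most $a$. Since $s\ge0$, we have $\gamma\ge-a$.

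Let $\mathcal B$ consist of the constant $1$, the functions $1\pm f$ for each $f$ just listed, and $\psi_0$, $|\psi_0-2a|$, $|\psi_0-7a|$. This family depends only on the packet, has size $2^{O(hk)}$, and generates $a\pm\delta'$.

Split each cell into *atoms* according to membership in $N$ and according to whether $\psi_0$ lies in $[0,2a)$, $[2a,7a)$ or $[7a,\infty)$. Split $U\setminus V^\circ$ into two more atoms by membership in $N$. We assign to each atom in $V^\circ$ one of three types, which depends on $s$.

(i) If $\psi_0\ge7a$ or $\gamma\ge6a$, then $\mathcal B$ generates $s-5a$ on the atom. Indeed, this function equals both $(\psi_0-7a)+(\gamma+a)+(a+\delta')$ and $\psi_0+(\gamma-6a)+(a+\delta')$.

On every other atom in $V^\circ$, we have $s<14a=42\varepsilon$. Such an atom lies in $N$ by (14), and two possibilities remain.

(ii) If $\psi_0\ge2a$ or $\gamma\ge a$, then $\mathcal B$ generates $s$ on the atom, since $s$ equals both $(\psi_0-2a)+(\gamma+a)+(a+\delta')$ and $\psi_0+(\gamma-a)+(a+\delta')$.

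(iii) Otherwise, $\mathcal B$ generates $4a-s=(2a-\psi_0)+(a-\gamma)+(a-\delta')$ on the atom.

**Step 5: sharing generators within classes.** For $x\in U$, let $\hat x$ be the point of $N$ in the class of $x$, and let $\hat x=x$ if there is none. For each point $v$ in an atom of type (iii), subtract from $s^*$ the indicator of the class of $v$ multiplied by $s(v)$. Call the remainder $r$.

Given atoms $A$ and $A'$, consider the set $Y=\{x\in A:\hat x\in A'\}$. If it is nonempty, there are three cases.

- If $A'$ is not of type (iii), then neither is $A$. Hence $r=s^*$ on $Y$, and $\mathcal B$ generates it there.
- If $A'$ is of type (iii) and $A\subseteq N$, then $A=A'$ and $r=0$ on $Y$.
- If $A'$ is of type (iii) and $A\cap N=\emptyset$, then $A$ is of type (i) or lies outside $V^\circ$. In either case $\mathcal B$ generates $s^*-4a$ on $A$, and $r(x)=(s^*(x)-4a)+(4a-s(\hat x))$ on $Y$.

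Thus $r$ is generated on $U$ by the functions $g(x)1_Y(x)$ and $g(\hat x)1_Y(x)$, where $g\in\mathcal B$. These depend only on the triple, and there are $O(M^2P^2|\mathcal B|)=2^{O(hk)}$ of them.

Let $\mathcal G$ consist of these functions for all triples, together with all class indicators. Then

$$|\mathcal G|\le O(n^{13}2^{n-D/4})+2^{n-m+O(hk)}\le2^{n-D/5},$$

and the proof is complete. □

## 5. Multilinear functions having arbitrary real coefficients

Theorem 3 allows $2^k$ different scales, but the slack functions of a general $\phi$ may involve many more. We therefore prepare a short list of scales. When no scale on the list suits $s$, only a small set of vertices has an uncertain size relative to the scale of $s$. We handle that set by placing nonconstant weights on the classes.

*Proof of Theorem 2.* We may assume that $|V|\ge2^{n-D_1}$, since otherwise point indicators suffice.

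We may also assume that all values of all the given slack functions are at least some $\iota>0$. To see this, prove the result for the functions $s+\iota$, and normalize each generator to have maximum $1$. The coefficients are then bounded, so a convergent subsequence as $\iota\to0$ gives generators for the original family.

For $i=1,2$, let $\tau_i=\tau_i(s)$ be the $2^{n-D_i}$-th smallest value of $s$ on $V$. Thus $0<\tau_2\le\tau_1$. Put $\Lambda=2^n$.

**Step 1: heights and thresholds.** Apply Lemma 3 and Corollary 1 with $D_1$ and $\tau_1$. This gives $2^{O(h^2D_1)}$ pairs, each consisting of a subfamily and the intersection $V'$ of one of its cells with $V$.

Consider a pair with $|V'|\ge2^{n-D_2}$. Let $x_0$ minimize $s_0$ on $V'$, and define the *height* $\psi=s_0-s_0(x_0)+\iota>0$ on $V'$. Each member of the subfamily satisfies

$$s=\psi+u\ \text{ on }V',\qquad u\text{ affine},\qquad u(x_0)\ge0,\qquad|u-u(x_0)|\le n\tau_1\ \text{ on }V'.\tag{15}$$

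Sort the heights on $V'$. Let the *thresholds* $t_1\le\dots\le t_{b^*}$ be the heights whose ranks are multiples of $2^{n-D_2}$, followed by the largest height. Put $t_0=0$ and $t_{b^*+1}=\infty$. Then $b^*\le2^{D_2}+1$, and each *bucket*

$$B_b=\{x\in V':t_b<\psi(x)<t_{b+1}\}$$

has fewer than $2^{n-D_2}$ points.

**Step 2: functions whose scale is on the list.** Suppose that some threshold $t$, from any pair, lies in $[\tau_2/\Lambda^3,\Lambda^3\tau_1]$. Then some $\zeta=2^it$ with $|i|\le3n$ lies in $[\tau_2/2,\tau_1]$. The function $s/\zeta$ fits the frame $(V,\phi/\zeta,0,\emptyset)$ with $D=D_1$.

There are at most $2^{O(h^2D_1)}2^{D_2+1}(6n+1)\le2^k$ such frames. Apply Theorem 3 once to all these functions, restrict the generators to $V$, and add the indicator of $V\cap(U\setminus N)$ for each plan. By (10), at most

$$2^{n-D_1/5}+2^{n-m/2}\tag{16}$$

functions generate all the slack functions of this kind.

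**Step 3: reductions for the remaining functions.** Fix a pair. We shall generate the restrictions to $V'$ of all remaining members of its subfamily with $O(2^{n-D_2/5})$ functions. Point indicators suffice if $|V'|<2^{n-D_2}$. Otherwise, each remaining $s$ has an index $b$ with

$$t_b<\tau_2/\Lambda^3,\qquad t_{b+1}>\Lambda^3\tau_1.\tag{17}$$

If $u(x_0)\ge n^3\tau_1$, then (15) and Lemma 1 with $w=1$ generate $u$ from $O(n)$ fixed functions. Adding $\psi$ generates $s$. We may thus assume that

$$|u|\le n^4\tau_1\quad\text{on }V'.\tag{18}$$

If $b=0$, we use point indicators on $B_0$ and Lemma 1 with $w=\psi$ on $V'\setminus B_0$. The latter applies by (17) and (18).

Now let $b\ge1$. Partition $V'$ into

$$V_b^\circ=\{\psi\le\Lambda t_b\},\qquad V_b^{\rm mid}=\{\Lambda t_b<\psi<t_{b+1}/\Lambda\},\qquad V_b^+=\{\psi\ge t_{b+1}/\Lambda\}.$$

We have $|V_b^\circ|\ge2^{n-D_2}$ and $V_b^{\rm mid}\subseteq B_b$. Let $\tau$ be the $2^{n-D_2}$-th smallest value of $s$ on $V_b^\circ$. By (17) and (18),

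$$\Lambda^3t_b<\tau_2\le\tau\le2n^4\tau_1.\tag{19}$$

Hence the restriction of $s/\tau$ to $V_b^\circ$ fits the frame $(V_b^\circ,\,0,\,\psi/(\Lambda t_b),\,B_b)$ with $D=D_2$ and $\lambda=\Lambda t_b/\tau\le\varepsilon$.

Apply Theorem 3 once to these functions, for all $b$ together. It supplies plans and classes, and it generates $s^\dagger=\tau\,(s/\tau)^*$. Note that $B_b\subseteq N_s$. It remains to generate $s-s^\dagger$ on $V'$.

The affine function $u+\Lambda t_b$ is nonnegative on $V_b^\circ$, and it is at most $2\tau$ at $2^{n-D_2}$ or more of its points. Apply Lemma 3 and Corollary 1, with the zero function and $D_2$, separately for each $b$. We obtain $2^{O(hD_2)}$ partitions of the cube, each into $2^{O(h^2D_2)}$ *fine cells*. For each $s$, one of these partitions has the property that $u$ varies by at most $n\tau$ on every fine cell. Call $v\in V_b^{\rm mid}$ *active* if $u<n^3\tau$ throughout its fine cell.

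**Step 4: weights on the classes.** For a class $X$, let $X^*$ consist of the points $v\in X$ that lie in $V_i^{\rm mid}$ for some $i\ge1$ with $t_{i+1}>\Lambda^2t_i$, and that are the only point of $X$ in $B_i$. For such a point, write $t(v)=t_i$. Define

$$\omega_X(x)=\prod_{v\in X^*:\ \psi(v)\le\psi(x)}\frac{\psi(v)}{t(v)}\qquad(x\in X\cap V').\tag{20}$$

This function depends on neither $s$ nor $b$.

Let $v$ be active for $s$, and let $X$ be its class in the plans for $s$. Then $v$ is the only point of $N_s$ in $X$, so $v\in X^*$. Every other $x\in X\cap V'$ lies outside $B_b$, and we claim that

$$\frac{\omega_X(x)}{\omega_X(v)}\le\begin{cases}t_b/\psi(v)&\text{if }\psi(x)\le t_b,\\ \psi(x)/t_{b+1}&\text{if }\psi(x)\ge t_{b+1}.\end{cases}\tag{21}$$

The first bound holds because every factor in (20) exceeds $1$. For the second, let $v_1,\dots,v_r$ be the points of $X^*$ with heights in $(\psi(v),\psi(x)]$, in increasing order. They lie in distinct buckets above $B_b$. Hence $t(v_1)\ge t_{b+1}$, $\psi(v_i)\le t(v_{i+1})$ and $\psi(v_r)\le\psi(x)$, so the product of their factors telescopes to at most $\psi(x)/t_{b+1}$. If there are no such points, the ratio is $1$.

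Let $\sigma$ be the sum of the functions $s(v)\,\omega_X/\omega_X(v)$ over all active $v$, where $X$ is the class of $v$. It is generated by the functions $\omega_X$. It equals $s$ at active points, and it vanishes at all other points of $N_s$. From (17)–(19) and (21), we obtain

$$0\le\sigma\le t_b+\frac{n^3\tau}{\Lambda}\le\frac{2n^3\tau}{\Lambda}\quad\text{on }V_b^\circ\setminus N_s,\tag{22}$$

$$0\le\sigma\le\frac{\psi}{t_{b+1}}\Big(\frac{t_{b+1}}{\Lambda}+n^4\tau_1\Big)\le\frac{2\psi}{\Lambda}\quad\text{on }V_b^+.\tag{23}$$

In (22) we used $s(v)\le\psi(v)+n^3\tau$ and $\psi(v)>\Lambda t_b$. In (23) we used $s(v)\le t_{b+1}/\Lambda+n^4\tau_1$.

**Step 5: the remainder.** Put $r=s-s^\dagger-\sigma$ on $V'$. For each plan and each fine partition, divide $U\cap V'$ into pieces according to three criteria:

- membership in $V_b^\circ$, $V_b^{\rm mid}$ or $V_b^+$;
- membership in $N$;
- whether the class of $x$ contains a point $\hat x$ of $V_b^{\rm mid}$ and, if so, the fine cell of $\hat x$.

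The pieces depend only on the plan and the partition. On each piece, $\sigma$ is either zero or equal to $s(\hat x)\omega_X(x)/\omega_X(\hat x)$, where $X$ is the class of $x$. Since $s=\psi+u$, the function $\sigma$ and all affine functions lie in a fixed space of dimension at most $2n+3$ on the piece. We apply Lemma 1 to this space, in four cases.

- On $V_b^\circ\cap N$ and at active points, $r=0$.
- On $V_b^\circ\setminus N$, we have $r=\varepsilon\tau-\sigma$. By (22), Lemma 1 applies with $w=1$.
- On an inactive piece of $V_b^{\rm mid}$, we have $r=\psi+u$. Some point $x_1$ of the fine cell has $u(x_1)\ge n^3\tau$, so $|u-u(x_1)|\le u(x_1)/n^2$ on the piece. Lemma 1 with $w=1$ generates $u$, and we add the generator $\psi$.
- On $V_b^+$, we have $r=\psi+u-\tau1_{U\setminus N}-\sigma$. Here $\psi>\Lambda^2\tau_1$, so (18), (19) and (23) give $|r-\psi|\le3\psi/\Lambda$. Lemma 1 applies with $w=\psi$.

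Each piece needs $O(n)$ generators. Their total number is at most $2^{n-m/2}2^{O(h^2D_2)}\le2^{n-m/3}$. Together with the generators of Theorem 3, the functions $\omega_X$, and the generators from Step 3, this gives $O(2^{n-D_2/5})$ functions for the pair.

Since $D_2=h^3D_1$ and $h$ is large, all pairs together need at most $2^{O(h^2D_1)}2^{n-D_2/5}\le2^{n-D_1}$ functions. Adding (16), we obtain Theorem 2 with $\kappa=\varepsilon^8/2$. This also completes the proof of Theorem 1. □

**Remark 1.** The section $\pi_0=0$ of (2) is an arbitrary polyhedron with a 0-1 constraint matrix and real right-hand sides. By (5), every such polyhedron in $\mathbb R^n$ has a formulation with $O(2^{(1-\kappa)n})$ inequalities.

**Remark 2.** Theorem 1 cannot hold with $\kappa>1/2$, even for $V=\{0,1\}^n$. Rothvoß (2013) gives sets $V_0\subseteq\{0,1\}^n$ such that every formulation of $\operatorname{conv}V_0$ has at least $2^{n/2-o(n)}$ inequalities. Let $\phi$ be $0$ on $V_0$ and $1$ at the other vertices. Then $\operatorname{conv}V_0$ is the face $z=0$ of $P(\{0,1\}^n,\phi)$.

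## 6. Convex and concave envelopes over boxes and GUB constraints

An affine change of variables carries Theorem 1 to multilinear functions over any box. Applying it to $-\phi$ gives the concave envelope, and intersecting the two representations gives the convex hull of the graph.

For GUB constraints, let $S_1,\dots,S_R$ be a partition of $\{1,\dots,n\}$ into nonempty sets, and let

$$H_{GUB}=\Big\{x\in\{0,1\}^n:\sum_{j\in S_r}x_j\le1\ \text{ for }r=1,\dots,R\Big\}.$$

The representation in Sherali (1997, Corollary 1) has one inequality for each of the $\prod_r(|S_r|+1)$ points of this set.

**Theorem 4.** *There is an absolute constant $\rho<1$ such that, for every nonempty $V\subseteq H_{GUB}$ and every $\phi:V\to\mathbb R$, the representations (4) and (5) hold with*

$$|\mathcal G|\le C\rho^R\prod_{r=1}^R(|S_r|+1).$$

*Proof.* The set $H_{GUB}$ is a product of sets of sizes $g_r=|S_r|+1\ge2$. Partition each factor into pairs and at most one singleton. A product of parts that involves $i$ pairs is an affine copy of $\{0,1\}^i$. By Theorem 1, the restrictions of all slack functions to it are generated by at most $C2^{(1-\kappa)i}$ functions, where we may take $C\ge1$. Summing over these products gives

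$$|\mathcal G|\le C\prod_{r=1}^R\Big(g_r-2\lfloor g_r/2\rfloor(1-2^{-\kappa})\Big).$$

Since $2\lfloor g_r/2\rfloor\ge2g_r/3$, we may take $\rho=1-\frac23(1-2^{-\kappa})$. Equations (4) and (5) follow as in Section 2. □

## 7. Conclusions and extensions

We have shown that the $2^n$ inequalities in the general RLT description of a multilinear envelope can always be reduced by an exponential factor, uniformly over all real coefficients. The same is true of the polyhedron of affine underestimators, and a corresponding saving holds over GUB sets.

Three questions remain. First, our $\kappa$ is very small and we have not evaluated it; Remark 2 shows only that it cannot exceed $1/2$. Second, the proof examines all extreme slack functions, so it does not give an efficient construction or a faster optimization algorithm. Third, Lemma 3 relies on the fact that two slack functions differ by an affine function. The argument therefore does not cover the simultaneous convex hull of several multilinear functions.
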